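# The Minimax Rate for the Global Intercept of a Sparse Logistic Latent Space Network in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space models can generate synthetic networks from a single observed network, and part of the error of such a generator comes from its fitted global intercept. For the logistic inner-product model with $n$ nodes, degrees of order $\lambda$ and fixed latent dimension, Jiang et al. (2026) bound the intercept error by $\sqrt{\log n/\lambda}$. We determine how far this can be improved. Assume that the embeddings are centered and bounded, with no lower bound on their covariance, and that $1\le\lambda\le w_0n$ for a constant $w_0$ depending on their radius. In every latent dimension $r$, the minimax error is of order

$$
\frac1{\sqrt n}+\min\Big\{\frac{r}{\lambda L^4},\ \frac1{\sqrt\lambda\,L^2}\Big\},\qquad L=1+\log\min\{r,\sqrt\lambda\},
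$$

with constants depending only on the radius. The logarithms arise because the intercept depends on a second spectral moment, whereas cycle counts measure only moments of order three and higher. Our estimator, which uses an exhaustive search, extrapolates to the missing moment with Chebyshev polynomials. When $\log n\le\lambda=o(n)$ and $r\le\sqrt\lambda$, the constrained maximum likelihood estimator errs by at least a constant times $r/\lambda$, already on Erdős–Rényi graphs.

## 1. Introduction

Latent space models give each node of a network a position and a degree parameter (Hoff et al., 2002; Ma et al., 2020). The SyNGLER method of Jiang et al. (2026) turns such a model into a generator. It fits embeddings and an intercept $\rho$, draws new embeddings, and decodes them into edges. Its Kullback–Leibler analysis has three terms and gives a rate for one of them, the intercept term $E_\rho$. For fixed dimension and degrees $\lambda\gg\log n$, both $|\hat\rho-\rho|$ and $E_\rho$ are bounded by $O_p(\sqrt{\log n/\lambda})$ (their Lemma A.4 and Theorem 3.2).

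Earlier work leaves the optimal rate open. Ma et al. (2020) control the whole logit matrix in Frobenius norm. Li et al. (2023) and Tian et al. (2026) obtain limit laws for the embeddings when their covariance is well conditioned, and the sparse theory of Li et al. treats the sparsity parameter as given. Minimax results for graphons concern the whole probability matrix (Gao et al., 2015; Klopp and Verzelen, 2019). In fixed-effect network models, biases of order one over the degree can be corrected (Graham, 2017). Our lower bound shows that this is not uniformly possible for the intercept once weak latent directions are allowed.

In this work, we find the minimax rate under the embedding assumption of Jiang et al., for all dimensions and all $1\le\lambda\le w_0n$. The mechanism is as follows. A latent direction with variance $s/\sqrt\lambda$ cannot be recovered when $s$ is small, yet it raises the edge density by a relative amount of about $s^2/(2\lambda)$. To separate this effect from $\rho$, one needs $\sum_j s_j^2$ over the hidden directions. Cycles of length $\ell$ measure $\sum_j s_j^\ell$, but a simple graph has no cycles of length two. The rate is set by how well a nonnegative spectrum can be extrapolated from its higher moments to its second.

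Several ingredients are borrowed. Cycle counts and indistinguishability below the Kesten–Stigum threshold go back to Mossel et al. (2015). Ghandali (2026) observes that the squared signal of a block model has no unbiased estimator based on cycle counts. Polynomial approximation paired with moment matching follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). Kong and Valiant (2017) and Khetan and Oh (2019) estimate spectral moments by cycle sums. The closest idea is in Kong and Valiant (2018), who approximate an inaccessible low moment by higher ones in regression. The new steps here are a comparison of graph laws that replaces one hidden coordinate at a time, a pilot with a small cubic remainder, and a projection that makes the pilot's error nearly positive semidefinite.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

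## 2. Intercept Estimation via Spectral Extrapolation

### 2.1 Latent Space Model and Notation

The embeddings $\Phi=(z_i,\alpha_i)_{i\le n}$ are drawn independently from a law $P_0$ on $\mathbb R^r\times\mathbb R$. Given $\Phi$, the edges $A_{ij}$, $i<j$, are independent with

$$
\mathbb P(A_{ij}=1\mid\Phi)=\sigma(\Pi_{ij}),\qquad \Pi_{ij}=z_i^\top z_j+\alpha_i+\alpha_j+\rho,
$$

where $\sigma$ is the logistic function. The same formula defines $\Pi_{ii}$.

**Assumption 2.1.** The law $P_0$ has mean zero and is supported in the ball of radius $R$, and $|\rho-\log w|\le1$.

The condition on $P_0$ is Assumption 2.1 of Jiang et al. It makes $\rho$ the mean log-odds of an edge. Let $\Theta$ be the set of such pairs $(P_0,\rho)$, and put

$$
\lambda=nw,\quad \theta=\lambda^{-1/2},\quad q=\min\{r,\sqrt\lambda\},\quad L=\log(eq),
$$

$$
\delta=n^{-1/2}+\theta^2\min\{rL^{-4},\ \sqrt\lambda\,L^{-2}\}.
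$$

The constants $c,C,K,c_0,w_0$ are positive and depend only on $R$. We take $w_0\le\frac14e^{-(R+1)^2}$.

An $n\times n$ matrix $X$ acts on $L^2([n])$, with the uniform probability measure, by $(Xu)_i=n^{-1}\sum_jX_{ij}u_j$. Products, traces, eigenvalues, the operator norm $\|X\|$, the Hilbert–Schmidt norm $\|X\|_2$ and the trace norm $\|X\|_*$ refer to this operator. We write $\langle X\rangle=n^{-2}\sum_{i,j}X_{ij}$, $\circ$ for the entrywise product, and $|X|^p$ for entrywise powers of absolute values. Thus $\|X\|_2^2=\langle|X|^2\rangle$. The ordinary spectral norm is $\|X\|_{\rm sp}=n\|X\|$.

### 2.2 The Estimator

Let $T_k$ be the Chebyshev polynomial, and set

$$
k=\max\{1,\lfloor\min(c_0\log q,\ w^{-1/4})\rfloor\},\qquad h(s)=\frac{1-T_k(1-2s)}{2k^2}.
$$

Since $h(0)=0$ and $h'(0)=1$, we can write $h(s)^2=s^2+\sum_{\ell=3}^{2k}a_\ell s^\ell$.

For a symmetric $X$ and an orthogonal projection $V$, expanding the product gives

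$$
\operatorname{tr}\,((I-V)X)^\ell=\operatorname{tr}X^\ell+\Gamma_\ell(G_1,\dots,G_\ell),\qquad G_j=VX^jV. \tag{1}
$$

Here $\Gamma_\ell$ is a fixed signed sum of fewer than $2^\ell$ terms $\operatorname{tr}(G_{j_1}\cdots G_{j_m})$ with $j_1+\dots+j_m=\ell$.

**Algorithm 1.** The input is $A$, together with $r,w,R$.

1. Draw independent uniform signs $S_{ij}=S_{ji}$, and put $B_{ij}=A_{ij}\mathbb 1\{S_{ij}=-1\}$. From $B$ alone, compute the pilot $\hat\Pi$ of Lemma A.2. Let $\hat Z$ be its position matrix, with columns centered.
2. Set $Y_{ii}=0$ and $Y_{ij}=(1+S_{ij})(A_{ij}-\sigma(\hat\Pi_{ij}))/\sigma'(\hat\Pi_{ij})$.
3. Let $V$ project onto the span of the constants and the eigenvectors of the kernel $(\hat z_i^\top\hat z_j)$ with eigenvalue above $\eta=\theta q^{-1/10}$.
4. Let $Y^{(\ell)}$ and $\hat c_\ell$ be the sums defining $Y^\ell$ and $\operatorname{tr}Y^\ell$, restricted to paths and cycles with distinct vertices. Let $\hat G_\ell$ be the symmetric operator on the range of $V$, of norm at most $(K\theta)^\ell$, nearest to $VY^{(\ell)}V$ in $\|\cdot\|_2$.
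5. With $\hat\Gamma_\ell=\Gamma_\ell(\hat G_1,\dots,\hat G_\ell)$, put
$$
\hat F=-\hat\Gamma_2-\sum_{\ell=3}^{2k}a_\ell(K\theta)^{2-\ell}(\hat c_\ell+\hat\Gamma_\ell).
$$
6. Return $\hat\rho=\langle\hat\Pi\rangle+\langle Y\rangle-\hat F/2$, clipped to $[\log w-1,\log w+1]$.

The quantity $\hat F$ estimates the squared error of the pilot. The projection in Step 3 matters because $h$ is small only on the positive half-line and just to the left of zero.

## 3. Theoretical Analysis

Our first theorem limits every estimator, including randomized ones.

**Theorem 3.1.** For all $r\ge1$ and $1/n\le w\le w_0$,
$$
\inf_{\hat\rho}\ \sup_{\Theta}\ \mathbb P(|\hat\rho-\rho|\ge c\delta)\ge\tfrac14 .
$$

The second theorem shows that this limit is attained.

**Theorem 3.2.** For all $r\ge1$ and $1/n\le w\le w_0$, Algorithm 1 satisfies $\sup_\Theta\mathbb E|\hat\rho-\rho|\le C\delta$.

For bounded $r$, the minimax rate is therefore $n^{-1/2}+\lambda^{-1}$, and the root-$n$ rate is possible exactly when $\lambda\gtrsim\sqrt n$. The rate stops growing at $r\asymp\sqrt\lambda\log^2(e\lambda)$. For unrestricted $r$ it equals

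$$
\frac1{\sqrt n}+\frac1{\sqrt\lambda\,\log^2(e\lambda)},
$$

and the root-$n$ rate is possible exactly when $w\gtrsim(\log n)^{-4}$. So the bound $\sqrt{\log n/\lambda}$ improves polynomially in $\lambda$ in fixed dimension, but only by logarithmic factors uniformly over dimensions.

The term $E_\rho$ of Jiang et al. is the divergence between Bernoulli laws with logits $\Pi_{12}$ and $\Pi_{12}+\hat\rho-\rho$, averaged over fresh embeddings. It is of order $w(\hat\rho-\rho)^2$ when $|\hat\rho-\rho|\le2$, and it increases as $\hat\rho$ moves away from $\rho$. The two theorems thus give its exact order.

**Corollary 3.1.** Let $r\ge1$ and $1/n\le w\le w_0$. Algorithm 1 has $E_\rho=O_p(w\delta^2)$ uniformly over $\Theta$. Every estimator has $E_\rho\ge cw\delta^2$ with probability at least $1/4$ at some point of $\Theta$.

For bounded $r$, this order is $w/n+1/(n\lambda)$.

Finally, consider the estimator used by SyNGLER. It maximizes the likelihood over $\rho\in\mathbb R$ and over embeddings in the ball of radius $R$ that sum to zero.

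**Theorem 3.3.** Let $n\to\infty$ with $\log n\le\lambda=o(n)$ and $1\le r\le\sqrt\lambda$. Suppose that $P_0$ is the point mass at zero and $\rho=\log w$. With probability tending to one, every maximizer satisfies $\hat\rho\le\rho-cr/\lambda$.

In this range, maximum likelihood loses a factor of at least order $L^4$ whenever the second term of $\delta$ dominates.

## 4. Conclusion

We have determined the minimax rate for the intercept, and hence the optimal order of $E_\rho$, for bounded centered embeddings and $1\le\lambda\le w_0n$. The lower bound uses weak latent directions, so it does not apply when the covariance of the positions is assumed to be well conditioned. The pilot in Algorithm 1 requires an exhaustive search. Whether the logarithmic gains are available in polynomial time remains open.

## Appendix A. Proofs in Section 3

We use three standard facts.

**(F1)** Let $\gamma(X)$ be the least $t$ such that $X_{ij}=t\,u_i^\top v_j$ for unit vectors $u_i,v_j$. This is a norm, with $\max|X_{ij}|\le\gamma(X)$ and $\|X\|_*\le\gamma(X)$. Moreover $\gamma(X\circ X')\le\gamma(X)\gamma(X')$ and $\|X\circ X'\|\le\gamma(X)\|X'\|$.

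**(F2)** A symmetric matrix with independent centered entries bounded by one has $\|X\|\le Cn^{-1/2}$ with probability $1-O(1/n)$.

**(F3)** Let a graph have independent edges with probabilities at most $d/n$, where $d\ge1$. Delete all edges at vertices of degree above $C_0d$, for a large absolute constant $C_0$. With probability $1-O(1/n)$, the resulting adjacency matrix is within $O(\sqrt d)$ of the original mean in $\|\cdot\|_{\rm sp}$ (Feige and Ofek, 2005; Le et al., 2017; Gao et al., 2017).

Throughout, $p_0=\sigma(\log w)\le1/5$.

### A.1 Proof of Theorem 3.1

It suffices to treat the two terms of $\delta$ separately. We use Le Cam's bound. Suppose that two priors give graph laws within total variation $\epsilon_1$. Suppose also that, except with probability $\epsilon_2$ each, they lie in $\Theta$ and put $\rho$ in two sets at distance $2t$. Then every estimator errs by at least $t$ with probability at least $(1-\epsilon_1)/2-\epsilon_2$ under one of the priors, on $\Theta$.

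**The term $n^{-1/2}$.** Let $a=\min(R,1)$ and $\zeta_i\sim\mathrm{Bernoulli}(\pi)$. Take $z_i=0$, $\alpha_i=a(\zeta_i-\pi)$ and $\rho=\log w+a(2\pi-1)$. Given $\zeta$, the logits do not depend on $\pi$. For $\pi=\frac12$ and $\pi=\frac12+\frac1{4\sqrt n}$, the laws of $\zeta$ have divergence at most $1/4$, hence total variation below $1/2$. The intercepts differ by $a/(2\sqrt n)$.

**A family with hidden coordinates.** Fix a small $\kappa=\kappa(R)\le1/8$. For $m\le r$ and $s\in[0,1]^m$, put

$$
t_l=\kappa\theta s_l,\qquad v=\sum_lt_l^2,\qquad \Lambda=1+p_0(1-p_0)v .
$$

With independent uniform signs $\varepsilon_{il}$, define

$$
\Pi_{ij}=\log w+\Lambda X_{ij}+p_0v,\qquad X_{ij}=\sum_l\log(1+t_l\varepsilon_{il}\varepsilon_{jl}). \tag{2}
$$

For $u=\pm1$ we have $\log(1+tu)=\frac12\log(1-t^2)+u\operatorname{artanh}t$. So (2) is a latent space model with $\alpha_i=0$, $z_{il}=\varepsilon_{il}\sqrt{\Lambda\operatorname{artanh}t_l}$ and

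$$
\rho(s)=\log w+\tfrac\Lambda2\textstyle\sum_l\log(1-t_l^2)+p_0v .
$$

If $\sum_ls_l\le3/\theta$, then $\sum_l t_l\le3\kappa$ and $v\le3\kappa^2\theta$. For small $\kappa$ the model then belongs to $\Theta$, its edge probabilities are at most $2w$, and

$$
\log w-\rho(s)=\big(\tfrac12-p_0+O(\kappa^2\theta)\big)\,\kappa^2\theta^2\textstyle\sum_ls_l^2. \tag{3}
$$

**Bounded $q$.** Let $q_0$ be a large constant. If $q<q_0$, the second term of $\delta$ is at most $q_0\theta^2$. Take $m=1$ and compare $s=0$ with $s=1$. By Lemma A.1 with $k=2$, the total variation is at most $1/2$ for small $\kappa$. By (3), the intercepts differ by at least $c\theta^2$.

**Large $q$.** In this step, $o(1)$ refers to $q\to\infty$, uniformly in the other parameters, and

$$
k=\lceil2\log_2q\rceil,\qquad m=\min\{r,\lfloor\sqrt\lambda\,k^2\rfloor\}.
$$

Then $q\le m\le qk^2$, $m/k^2\le1/\theta$, and $\theta^2m/k^4$ has the order of the second term of $\delta$.

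By Chebyshev's extremal inequality, every polynomial $f$ of degree at most $k$ satisfies

$$
|f(0)|\le T_k\Big(\frac{k^2+1}{k^2-1}\Big)\max_{[k^{-2},1]}|f|\le\Big(\frac{k+1}{k-1}\Big)^k\max_{[k^{-2},1]}|f|\le9\max_{[k^{-2},1]}|f| .
$$

The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[k^{-2},1]$, of total mass $|\omega|\le1$, with $\int f\,d\omega=f(0)/9$ for all such $f$. Take the positive and negative parts of $k^{-4}s^{-2}\omega(ds)$. Each has mass at most one. Complete them to probability measures $\nu_1,\nu_0$ by adding mass at zero. Their moments of orders $3,\dots,k$ agree, and

$$
\int s\,d\nu_b\le k^{-2},\qquad\int s^2d\nu_b\le k^{-4},\qquad\int s^2d(\nu_1-\nu_0)=\frac1{9k^4}.
$$

Use the priors $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$, and pass between them one coordinate at a time. Under each intermediate prior, Hoeffding's inequality gives $\sum_l s_l\le2/\theta$ except with probability $e^{-2m/k^4}$. By Lemma A.1, the total variation between the two graph laws is at most

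$$
m\big(2^{-k}+C\theta k^{-4}+e^{-2m/k^4}\big)=o(1).
$$

The two means of $\sum_l s_l^2$ are at most $m/k^4$ and differ by $m/(9k^4)$. The standard deviations are at most $\sqrt m=o(m/k^4)$. Since $\theta\le1/q$, (3) shows that with probability $1-o(1)$ the priors put $\rho$ in two sets at distance $c\theta^2m/k^4$. Le Cam's bound applies once $q_0$ is large. ∎

### A.2 Proof of Theorem 3.2

Put

$$
M=\Pi-\hat\Pi,\qquad D_{ij}=\frac{\sigma(\Pi_{ij})-\sigma(\hat\Pi_{ij})}{\sigma'(\hat\Pi_{ij})}.
$$

All logits are within $(R+1)^2$ of $\log w$. Hence $M_{ij}$ and $D_{ij}$ are bounded, have the same sign and have comparable size. Taylor's theorem gives

$$
M_{ij}=D_{ij}-\tfrac12D_{ij}^2+O(wD_{ij}^2+|D_{ij}|^3). \tag{4}
$$

By Lemma A.2, with probability $1-C/n$,

$$
\gamma(D)\le C,\quad\|D\|+\|M\|\le C\theta,\quad\|D\|_2^2\le Cq\theta^2,\quad\langle|D|^3\rangle\le C\theta^2q^{4/5}L. \tag{5}
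$$

**Step 1: the effect of splitting.** For $i\ne j$, let $\bar S_{ij}=\mathbb E[S_{ij}\mid\Phi,B]$, and set $\bar S_{ii}=-1$. Off the diagonal, $\bar S_{ij}=-1$ if $B_{ij}=1$, and $\bar S_{ij}=\sigma(\Pi_{ij})/(2-\sigma(\Pi_{ij}))$ otherwise. Given $\Phi$, these entries are independent and centered, with $\mathbb E|\bar S_{ij}|=\sigma(\Pi_{ij})\le Cw$.

Let $\mathcal E$ be the event that (5) holds and that $\bar S$ and $|\bar S|-\mathbb E[\,|\bar S|\mid\Phi]$ have operator norm at most $Cn^{-1/2}$. By (F2), $\mathbb P(\mathcal E^c)\le C/n$. Because $\hat\rho$ is clipped, $\mathcal E^c$ contributes $O(1/n)$ to the risk. From now on, condition on $(\Phi,B)\in\mathcal E$.

The entries of $Y$ above the diagonal are then independent, with variance at most $C/w$. Their mean is

$$
\bar D=D+\Delta,\qquad\Delta=\bar S\circ D .
$$

This matrix has zero diagonal, and $|\bar D_{ij}|\le2|D_{ij}|$. By (F1), $\|\Delta\|\le Cn^{-1/2}=C\theta\sqrt w$, and

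$$
\langle|\bar S|\circ|D|^2\rangle\le Cw\|D\|_2^2+C/n+Cn^{-1/2}\|D\circ D\|_*\le Cn^{-1/2},
$$

where we used $wq\theta^2=q/n\le n^{-1/2}$. So $\|\Delta\|_2^2$ and $\|\bar D\|_2^2-\|D\|_2^2$ are $O(n^{-1/2})$. Averaging (4), and using $|\langle\Delta\rangle|\le\|\Delta\|$, gives

$$
\langle\Pi\rangle=\langle\hat\Pi\rangle+\langle\bar D\rangle-\tfrac12\|\bar D\|_2^2+O(n^{-1/2}+\theta^2q^{4/5}L).
$$

The remainder is $O(\delta)$, since $\delta\ge\theta^2q/L^4$. The average $\langle Y\rangle$ estimates $\langle\bar D\rangle$ with variance at most $C/n$. Unconditionally, $\langle\Pi\rangle-\rho=\|\bar z\|^2+2\bar\alpha$ has expected absolute value at most $Cn^{-1/2}$, where $\bar z,\bar\alpha$ are sample means. It remains to prove

$$
\mathbb E\big|\hat F-\|\bar D\|_2^2\big|\le C\delta. \tag{6}
$$

**Step 2: the projection.** Let $Q=I-V$. The kernel $(\hat z_i^\top\hat z_j)$ has rank at most $r$ and diagonal entries at most $4R^2$. Since $Q$ annihilates constants, $Q\hat\Pi Q$ is the part of this kernel with eigenvalues at most $\eta$. Treating the cases $q=r$ and $q=\sqrt\lambda$ separately, we obtain

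$$
\operatorname{rank}V\le Cq^{11/10},\qquad V_{ii}\le C/\eta,\qquad\|Q\hat\Pi Q\|_2^2\le\min\{r\eta^2,4R^2\eta\}\le C\theta^2q^{9/10}. \tag{7}
$$

Define

$$
U_0=\frac{Q\Pi Q}{K\theta},\qquad U_1=U_0+\frac{Q\Delta Q}{K\theta},\qquad U=\frac{Q\bar DQ}{K\theta}.
$$

We have $\|Q\Pi Q\|\le\|M\|+\eta$. So we may fix $K\ge1$ such that $\|\bar D\|\le K\theta$ and these three operators have norm at most one.

The operator $U_0$ is a compression of the kernel $(z_i^\top z_j)/(K\theta)$. It is therefore positive semidefinite, with rank at most $r$ and trace at most $R^2/\theta$. Also $K\theta(U-U_1)=Q(D-M)Q-Q\hat\Pi Q$, so (4), (5) and (7) give

$$
\|U-U_1\|_2^2\le Cq^{9/10}L. \tag{8}
$$

**Step 3: the approximation error.** We have $h(\sin^2x)=\sin^2(kx)/k^2$ and $h(-\sinh^2x)=-\sinh^2(kx)/k^2$. Hence, on $[-Ck^{-2},1]$,

$$
|h(s)|\le C'\psi(s),\qquad\psi(s)=\min\{|s|,k^{-2}\}.
$$

This interval contains the spectrum of $U_1$, because $\|U_1-U_0\|\le C\sqrt w\le Ck^{-2}$. The function $\psi$ is 1-Lipschitz, so the Hoffman–Wielandt inequality yields

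$$
\theta^2\|h(U_1)\|_2^2\le C\theta^2\|\psi(U_0)\|_2^2+C\|\Delta\|_2^2\le C\theta^2\min\{rk^{-4},\sqrt\lambda\,k^{-2}\}+Cn^{-1/2}.
$$

The right side is $O(\delta)$. Indeed, either $k\asymp L$, or $k\ge w^{-1/4}/2$ and then $\theta k^{-2}\le4n^{-1/2}$.

The absolute values of the coefficients of $h$ sum to at most $T_k(3)\le6^k$. Telescoping each monomial gives $\|h(U)-h(U_1)\|_2\le k6^k\|U-U_1\|_2$. With (8),

$$
\theta^2\|h(U)\|_2^2\le C\delta+C^k\theta^2q^{9/10}L. \tag{9}
$$

**Step 4: the estimation error.** Apply (1) with $X=\bar D$ to $\|h(U)\|_2^2=\operatorname{tr}U^2+\sum_\ell a_\ell\operatorname{tr}U^\ell$. This gives the identity

$$
\|\bar D\|_2^2=(K\theta)^2\|h(U)\|_2^2-\Gamma_2-\sum_{\ell=3}^{2k}a_\ell(K\theta)^{2-\ell}(\operatorname{tr}\bar D^\ell+\Gamma_\ell).
$$

Projection onto a convex set containing $G_j$ cannot increase the distance to $G_j$. So Lemma A.3 gives $\mathbb E\|\hat G_j-G_j\|_2\le(C\theta)^jq^{2/5}L$. Replace the factors of each trace in $\Gamma_\ell$ one at a time. By (7),

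$$
\mathbb E|\hat\Gamma_\ell-\Gamma_\ell|\le\sqrt{\operatorname{rank}V}\,(C\theta)^\ell q^{2/5}L\le(C\theta)^\ell q^{19/20}L .
$$

Lemma A.3 gives a smaller bound for $\hat c_\ell-\operatorname{tr}\bar D^\ell$. Since $\sum|a_\ell|\le36^k$, these bounds and (9) imply

$$
\mathbb E\big|\hat F-\|\bar D\|_2^2\big|\le C\delta+C_1^k\theta^2q^{19/20}L,
$$

where $C_1\ge e$ does not depend on $c_0$. Take $c_0=1/(40\log C_1)$. Then $C_1^k\le C_1q^{1/40}$, and $q^{39/40}L\le Cq/L^4$. This proves (6). ∎

### A.3 Proof of Theorem 3.3

All statements below hold with probability tending to one. Since $\lambda\ge\log n$, no vertex is trimmed in (F3), so $\|A-\mathbb EA\|_{\rm sp}\le C\sqrt\lambda$. By the gain of a parameter we mean its log-likelihood minus that of the truth.

We first construct a feasible parameter with gain at least $cnr$. Split the nodes into halves $I_1,I_2$. Fix vectors $x_j\in\{\pm1\}^r$, $j\in I_1$, that form a matrix of spectral norm at most $C\sqrt n$. For $i\in I_2$, put

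$$
y_i=\theta\sum_{j\in I_1}(A_{ij}-p_0)x_j .
$$

These vectors are i.i.d., with $\mathbb E\|y_i\|^2\asymp r$ and $\mathbb E\|y_i\|^4\le Cr^2$. Let $x_i=y_i\mathbb 1\{\|y_i\|^2\le C'r\}$, with $C'$ large. Chebyshev's inequality gives $\sum_{i\in I_2}\|x_i\|^2\ge cnr$. The matrix of all the $x_i$ still has spectral norm at most $C\sqrt n$.

Take $z_i=\sqrt{\kappa\theta}\,x_i$, $\alpha_i=0$ and intercept $\log w$. For small $\kappa$, the same logits are given by the feasible centered embeddings $(z_i-\bar z,\ \bar z^\top(z_i-\bar z))$ and a shifted intercept. The gain is at least

$$
\sum_{i<j}(A_{ij}-p_0)z_i^\top z_j-Cw\sum_{i<j}(z_i^\top z_j)^2 .
$$

In the first sum, pairs across the halves contribute $\kappa\sum_{i\in I_2}\|x_i\|^2\ge c\kappa nr$. The subtracted term is at most $C\kappa^2nr$, by the rank and spectral norm bounds. Pairs within a half are independent of the $z_i$ and contribute $O_p(\sqrt{nr})$. So the gain is at least $cnr$ for a small fixed $\kappa$.

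Now let $H$ be the logit matrix of a maximizer minus $\log w$. It has rank at most $r+2$, and $\langle H\rangle=\hat\rho-\rho$. Concavity of the log-likelihood in the logits gives

$$
cnr\le\sum_{i<j}(A_{ij}-p_0)H_{ij}\le Cn\sqrt{\lambda r}\,\|H\|_2 .
$$

Hence $\|H\|_2^2\ge cr/\lambda$.

The likelihood equation for $\rho$ says that $\sigma(\log w+H_{ij})$ averages over $i<j$ to the edge density, which is $p_0+O_p(\sqrt w/n)$. The entries of $H$ differ from one another by at most $C$, so they are bounded. On this range $\sigma''\ge cw$. Expanding around $\log w$ and averaging gives

$$
\hat\rho-\rho\le-c\|H\|_2^2+O_p(\sqrt w/\lambda).
$$

Since $w\to0$, the theorem follows. ∎

### A.4 Supporting Lemmas and Proofs

**Lemma A.1 (replacing one coordinate).** In model (2), fix $s_1,\dots,s_{m-1}$ with sum at most $2/\theta$. Let $k\ge2$, and let $\nu_0,\nu_1$ be laws on $[0,1]$ whose moments of orders $3,\dots,k$ agree. The graph laws obtained from $s_m\sim\nu_0$ and $s_m\sim\nu_1$ are within total variation
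$$
2^{-k}+C\kappa^2\theta\int s^2\,d(\nu_0+\nu_1).
$$

*Proof.* Use primes for the quantities in (2) at $s_m=0$. For a pair $ij$, write $p=\sigma(\Pi'_{ij})$, $t=t_m$, $u=\varepsilon_{im}\varepsilon_{jm}$ and $y=\Lambda'tu$. We compare (2) with the linearized model whose edge probability is $p+p(1-p)y$.

By (2), omitting the subscript $ij$,

$$
\Pi-\Pi'=\Lambda\log(1+tu)+t^2\big(p_0+p_0(1-p_0)X'\big).
$$

We have $\Lambda-\Lambda'=O(wt^2)$, $\Lambda'-1=O(w\theta)$ and $t\le\theta$. Therefore

$$
\Lambda\log(1+tu)=\log(1+y)+O(w\theta t^2),\qquad p=p_0+p_0(1-p_0)X'+O(w(X'^2+\theta)).
$$

The logit of the linearized model exceeds $\Pi'$ by

$$
\log\frac{1+(1-p)y}{1-py}=\log(1+y)+py^2+O(p|y|^3)=\log(1+y)+pt^2+O(w\theta t^2).
$$

So the two logits differ by $O(wt^2(X'^2+\theta))$. Khintchine's inequality gives $\mathbb EX'^4\le Cv'^2\le C\theta^2$. The divergence between the two joint laws of signs and graph is thus at most $Cn^2w^3t^4\theta^2\le C\kappa^4\theta^2s_m^4$. By Pinsker's inequality, linearizing costs at most $C\kappa^2\theta s_m^2$ in total variation.

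Now condition on the signs of the first $m-1$ coordinates. Relative to independent edges with probabilities $p_{ij}$, the linearized model has density

$$
\mathbb E_\varepsilon\prod_{i<j}\big(1+\Lambda't\,\varepsilon_{im}\varepsilon_{jm}(A_{ij}-p_{ij})\big)=\sum_{F\text{ even}}(\Lambda'\kappa\theta s_m)^{|F|}\prod_{ij\in F}(A_{ij}-p_{ij}).
$$

The sum is over edge sets in which every degree is even. A nonempty such set has at least three edges, so the two mixtures have the same terms for $|F|\le k$. The products are orthogonal, $\Lambda'\le2$, and $p_{ij}\le2w$. The squared $L^2$ distance between the mixture densities is therefore at most

$$
\sum_{F\text{ even},\,|F|>k}\Big(\frac{8\kappa^2}n\Big)^{|F|}\le4^{-k-1}\sum_{F\text{ even}}(2n)^{-|F|}\le4^{-k-1}\exp\Big(\sum_{\ell\ge3}\frac{2^{-\ell}}{2\ell}\Big)\le4^{-k}.
$$

The middle inequality holds because every even set is an edge-disjoint union of cycles, and there are at most $n^\ell/(2\ell)$ cycles of length $\ell$. The $L^2$ distance bounds the total variation. ∎

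Let $\mathcal M$ be the set of logit matrices formed from $n$ embeddings in the ball of radius $R$ and an intercept within one of $\log w$.

**Lemma A.2 (pilot).** There is a function $\hat\Pi\in\mathcal M$ of $B$ such that (5) holds with probability $1-C/n$ given $\Phi$.

*Proof.* Write $W=\sigma(\Pi)/w$ and $\hat W=\sigma(\hat\Pi)/w$, entrywise. For $X=\Pi-\log w$ we have $\gamma(X)\le(R+1)^2$, and entrywise

$$
W=\sum_{j\ge0}(-w)^je^{(j+1)X},\qquad\frac w{\sigma'(\Pi)}=e^{-X}+2w+w^2e^X .
$$

By (F1) and the choice of $w_0$, both matrices have $\gamma\le C$. The same holds for $\hat\Pi$, so $\gamma(D)\le C$ and $\|D\|\le C\|W-\hat W\|$.

*First constraint.* Let $B^\circ$ be $B$ trimmed as in (F3), with $d=e^{(R+1)^2}\lambda$. We require

$$
\|2B^\circ/w-\hat W\|\le C\theta. \tag{10}
$$

The truth satisfies (10) with probability $1-C/n$. When both matrices satisfy it, $\|D\|\le C\theta$. Since $|M_{ij}-D_{ij}|\le CD_{ij}^2$, we also get $\|M\|\le\|D\|+C\|D\circ D\|\le C\theta$.

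The matrix $M$ has rank at most $2r+2$, and $\gamma(M)\le K_1:=2(R+1)^2$. Thus $\|M\|_*\le\tau:=K_2q\theta$ for a constant $K_2$, and $\|D\|_2^2\le C\|M\|\|M\|_*\le Cq\theta^2$.

*Second constraint.* Put $\epsilon=q^{-1/5}$ and $b=\lceil\pi^2K_1^2\epsilon^{-2}L\rceil$. Consider all choices of $x_i,y_i\in\{\pm1\}^b$ and of nonnegative integers $l_i$ with $\sum_il_i\le2n$. With $d_H$ the Hamming distance, each choice defines

$$
\tilde M_{ij}=K_1\cos\big(\pi d_H(x_i,y_j)/b\big),\qquad\Omega=\{(i,j):\tau^2l_il_j>\epsilon^2\},
$$

$$
f_{ij}=\operatorname{sign}(\tilde M_{ij})\,\mathbb 1\{|\tilde M_{ij}|>2\epsilon,\ (i,j)\in\Omega,\ i\ne j\}.
$$

There are at most $4^{bn}8^n$ such matrices $f$. For all of them we require

$$
\big|\langle f\circ(2B/w-\hat W)\rangle\big|\le C\Big(\sqrt{b\theta^2\langle|f|\rangle}+b\theta^2\Big). \tag{11}
$$

At the truth, the average on the left is a sum of independent centered terms bounded by $C\theta^2/n$, with total variance at most $C\theta^2\langle|f|\rangle/n$. By Bernstein's inequality and a union bound, the truth satisfies (11) with probability $1-e^{-n}$.

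Let $\hat\Pi$ be any element of $\mathcal M$ satisfying (10) and (11), or the constant $\log w$ if there is none. Assume from now on that the truth satisfies both constraints.

*The cubic bound.* Let $(\mu_a,e_a)$ be the eigenpairs of $M$, and put $g_i=\sum_a|\mu_a|e_a(i)^2$. Then $M_{ij}^2\le g_ig_j$, and the $g_i$ average to $\|M\|_*\le\tau$. Take $l_i=\lceil g_i/\tau\rceil$. The set $\Omega$ contains every pair with $|M_{ij}|>\epsilon$. By Markov's inequality, it has density at most $4\tau^2/\epsilon^2$.

Write $M_{ij}=K_1u_i^\top v_j$ with unit vectors. Let $x_i$ and $y_j$ record the sides of $b$ random hyperplanes on which $u_i$ and $v_j$ lie. Each hyperplane separates them with probability equal to their angle divided by $\pi$ (Goemans and Williamson, 1995). Hoeffding's inequality gives $\mathbb P(|\tilde M_{ij}-M_{ij}|>\epsilon)\le2e^{-2L}\le q^{-2}$. So we can fix hyperplanes for which the bad pairs, those in $\Omega$ with $|\tilde M_{ij}-M_{ij}|>\epsilon$, have density at most $\beta=4K_2^2\theta^2/\epsilon^2$.

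On the support of $f$, outside the bad pairs, $f_{ij}(W_{ij}-\hat W_{ij})\ge c\epsilon$. Applying (11) to both $W$ and $\hat W$ gives

$$
c\epsilon\langle|f|\rangle-C\beta\le C\Big(\sqrt{b\theta^2\langle|f|\rangle}+b\theta^2\Big).
$$

Hence $\langle|f|\rangle\le C\theta^2\epsilon^{-4}L$. Every pair with $|M_{ij}|>3\epsilon$ is bad, is diagonal, or lies in the support of $f$. Since $1/n\le\theta^2$, we conclude that

$$
\langle|M|^3\rangle\le3\epsilon\|M\|_2^2+C\theta^2\epsilon^{-4}L\le C\theta^2q^{4/5}L .\qquad∎
$$

**Lemma A.3 (paths and cycles).** Conditionally on $(\Phi,B)\in\mathcal E$, for $\ell\le2q$,

$$
\mathbb E|\hat c_\ell-\operatorname{tr}\bar D^\ell|\le(C\theta)^\ell q^{4/5}L\quad(\ell\ge3),
$$

$$
\mathbb E\|V(Y^{(\ell)}-\bar D^\ell)V\|_2\le(C\theta)^\ell q^{2/5}L\quad(\ell\ge1).
$$

*Proof.* We enforce distinctness with random vertex weights, in the spirit of color coding (Alon et al., 1995). Let $\xi_1,\dots,\xi_n$ be independent complex variables of modulus two, whose arguments have density $(1+\cos x)/(2\pi)$. Then $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^j=0$ for $j\ge2$, so

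$$
\mathbb E_\xi\,\xi_{x_0}\cdots\xi_{x_j}=\mathbb 1\{x_0,\dots,x_j\text{ distinct}\}. \tag{12}
$$

A *chain* of length $j$ is a product of $j$ copies of $\bar D$, interlaced with multiplication operators bounded by two. For $j\ge1$, its operator norm is at most $(C\theta)^j$ and its Hilbert–Schmidt norm is at most $\sqrt q\,(C\theta)^j$.

Put $\varrho_i^2=n^{-1}\sum_{i'}\bar D_{ii'}^2\le C$. The $i$-th diagonal entry of a chain vanishes if $j=1$. If $j\ge2$, it is at most $C^j\theta^{j-2}\varrho_i^2$ in modulus, by Cauchy–Schwarz. Also, by (5),

$$
n^{-1}\textstyle\sum_i\varrho_i^4\le\langle|\bar D|^4\rangle\le C\theta^2q^{4/5}L. \tag{13}
$$

*Bias.* The means of $\hat c_\ell$ and $Y^{(\ell)}$ are the corresponding sums for $\bar D$ over distinct vertices. Decompose the omitted terms by their first repetition:

$$
\mathbb 1\{\text{some vertex repeats}\}=\sum_{a<a'}\mathbb 1\{x_a=x_{a'}\}\,\mathbb 1\{x_0,\dots,x_{a'-1}\text{ distinct}\}.
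$$

Apply (12) to each of these at most $\ell^2$ terms, and bound the result for fixed $\xi$.

For a cycle, a term is $1/n$ times the average over $i$ of a product of two diagonal entries of chains, of total length $\ell$. By (13) and $1/n\le\theta^2$, it is at most $(C\theta)^\ell q^{4/5}L$.

For a path, a term is the operator $n^{-1}\mathcal C_1\,g\,\mathcal C_2$. Here $\mathcal C_1,\mathcal C_2$ are chains, and $g$ multiplies by the diagonal of a third chain, of length $j$. The three lengths sum to $\ell$. If $\mathcal C_1$ or $\mathcal C_2$ has positive length, use

$$
\|g\bar D\|_2^2=n^{-1}\textstyle\sum_i|g_i|^2\varrho_i^2\le C^{2j}\theta^{2j-2}q^{4/5}L .
$$

Otherwise $j=\ell$, and we use (7) and $q\theta\le1$:

$$
\|gV\|_2^2=n^{-1}\textstyle\sum_i|g_i|^2V_{ii}\le C^{2j}\theta^{2j-2}q^{4/5}L/\eta\le C^{2j}\theta^{2j-4}L .
$$

In both cases the term, compressed by $V$, has Hilbert–Schmidt norm at most $(C\theta)^\ell q^{2/5}L$.

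*Variance.* Write $Y=\bar D+N$. Consider $\hat c_\ell$, or $\langle u,Y^{(\ell)}v\rangle$ for unit vectors $u,v$. Expand it according to the set $J$ of edge positions that carry $N$. If $J$ has $j\ge1$ edges and $n_J$ vertices, its term is

$$
X_J=n^{-n_J}\sum_{x\text{ injective}}\chi(x)\prod_{e\in J}N_{x(e)},
$$

where $\chi$ is the normalized sum over the other vertices. Products over different edge sets are orthogonal, and each edge set arises from at most $\operatorname{aut}(J)$ maps. Therefore

$$
\mathbb EX_J^2\le\operatorname{aut}(J)\,n^{-n_J}(C/w)^j\|\chi\|_{L^2}^2 .
$$

If $J$ is the whole cycle, this is at most $2\ell(C\theta)^{2\ell}$. Otherwise $J$ consists of $m$ disjoint paths, with $n_J=j+m$ and $\operatorname{aut}(J)\le(2\ell)^m$. They are separated by $m'$ gaps, where $m'=m$ in a cycle and $m'=m-1$ in a path.

By (12), $\chi$ is an average over $\xi$ of bounded vertex weights times one chain kernel for each gap. In the path case there are also two end factors, which are chains applied to $u$ and $v$. These kernels and end factors depend on disjoint variables, so $\|\chi\|_{L^2}^2\le C^{2\ell}\theta^{2(\ell-j)}q^{m'}$. Hence

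$$
\mathbb EX_J^2\le(C\theta)^{2\ell}(2\ell/n)^mq^{m'} .
$$

We have $2\ell q/n\le4q^2/n\le4w\le1$. Summing over the at most $2^\ell$ sets $J$, the standard deviation is at most $(C\theta)^\ell$ for a cycle and $(C\theta)^\ell n^{-1/2}$ for a path.

Finally, let $u,v$ range over an orthonormal basis of the range of $V$. The random part of $VY^{(\ell)}V$ has expected Hilbert–Schmidt norm at most

$$
(C\theta)^\ell\,n^{-1/2}\operatorname{rank}V\le(C\theta)^\ell q^{1/10},
$$

because $q\le\sqrt n$. Adding the bias bounds completes the proof. ∎
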